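# Lower Bounds for Nonlinear and Data-Dependent One-Sided Dimensionality Reduction in $l_1$

Claude

*Autonomous unpublished manuscript*

Indyk showed that a Cauchy matrix maps $l_1^n$ into $l_1^k$, with $k=\log(1/\delta)^{O(1/\epsilon)}$, so that a distance shrinks with probability at most $\delta$ and is preserved up to $1+\epsilon$ with constant probability. We ask how much of this dimension is forced by the geometry of $l_1$, when the mapping may be nonlinear and may even be chosen after seeing the points. Fix constants $\epsilon>0$ and $\eta\in(0,1)$. Require that each distance expands by more than $1+\epsilon$ with probability at most $\eta$, with no limit on the expansion in that event. Our results are as follows.

—For some $N$-point subsets of $l_1$, every random non-contracting mapping into $l_1^k$ with this guarantee has $k\ge(\log N)^{1+1/(2\epsilon+4\eta)-o(1)}$. Cauchy matrices give $(\log N)^{1+1/\epsilon+o(1)}$. Hence for $\eta\le\epsilon$ the optimal dimension is $(\log N)^{1+\Theta(1/\epsilon)}$.

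—In particular, the Johnson–Lindenstrauss dimension $O(\log N)$ is unattainable by such mappings, however large the constant distortion and however small the constant probability of success.

—If a random mapping of $\{0,1\}^n$ into $l_1^k$, with $n\ge\delta^{-2}$, has this guarantee and contracts each pair with probability at most $\delta$, then $k\ge\log(1/\delta)^{1+1/(\epsilon+2\eta)-o(1)}$. Hence, in the limit $\eta\to0$, the Cauchy exponent $1+1/\epsilon$ is exactly optimal among all oblivious mappings.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]

General Terms: Theory

Additional Key Words and Phrases: dimensionality reduction, embeddings, lower bounds, Cauchy distribution, concentration of measure

## 1. INTRODUCTION

Any $N$ points of $l_2$ can be placed in $O(\log N/\epsilon^2)$ dimensions with distortion $1+\epsilon$ [Johnson and Lindenstrauss 1984]. In $l_1$, constant distortion can require $N^{\Omega(1)}$ dimensions [Brinkman and Charikar 2005]. The substitute offered by Theorem 5 of [Indyk 2006] is *one-sided*: contraction is so unlikely that it can be excluded for all pairs at once, while expansion is controlled for each pair only with constant probability. This suffices for nearest neighbor search, and related guarantees are used for Chamfer distances [Feng and Woodruff 2026]. The price is that $1/\epsilon$ appears in the exponent of the dimension, and later constructions inherit it [Emiris et al. 2019].

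A Cauchy matrix is linear and ignores the data. In $l_2$ these two restrictions cost essentially nothing in the worst case [Larsen and Nelson 2017]. We ask the corresponding question for the one-sided theorem. Could an arbitrary mapping, designed for the given points, reach dimension $O(\log N)$, or at least a fixed power of $\log N$?

Throughout, $\epsilon>0$ and $\eta\in(0,1)$ are constants, and $\epsilon$ need not be small. Indyk states his theorem with a non-expansion probability of about $\epsilon$. The weak law of large numbers raises this to any constant $1-\eta$, with exponent $1+1/\epsilon+o(1)$ (Claim 1). This is our benchmark.

**Finite point sets.** We construct $N$-point sets for which every random non-contracting mapping into $l_1^k$ that preserves each distance up to $1+\epsilon$ with probability $1-\eta$ has
$$k\ge(\log N)^{1+\frac1{2\epsilon+4\eta}-o(1)}$$
(Theorem 1). The exponent exceeds $1$ for all $\epsilon$ and $\eta$, and it is unbounded as both tend to $0$. As $\eta\to0$, its excess over $1$ tends to half of the Cauchy value $1/\epsilon$.

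**Oblivious mappings.** Suppose the mapping is chosen without seeing the points, and the original dimension is large. Then we remove the factor of two and obtain the exponent $1+1/(\epsilon+2\eta)$, again without any assumption of linearity or continuity (Theorem 2).

**Earlier lower bounds.** The bounds of [Brinkman and Charikar 2005; Lee and Naor 2004; Andoni et al. 2011; Regev 2013] allow arbitrary mappings, but they need the stretch of the edges of a graph to be bounded, at least on average. Here a constant fraction of the edges may be stretched without limit, and Indyk's theorem shows that their polynomial bounds then fail. The oblivious lower bounds of [Wang and Woodruff 2019; Li et al. 2021] concern linear mappings. One-sided embeddings into $l_2$ appear in [Lee et al. 2005]. We know of no earlier super-logarithmic lower bound for arbitrary mappings in either of our two models.

**Techniques.** We measure how concentrated a vector $f(x)-f(y)$ is by a truncated entropy. The use of a convex potential that changes at every scale is due to [Lee and Naor 2004] and, in entropy form, to [Regev 2013]. Our point set is a high power of a recursive graph, similar to the diamond graph and to the recursive cycles of [Andoni et al. 2011]. The potential drops along any path that stays close to a typical geodesic and has no expanded step.

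The difficulty is that a typical geodesic has many expanded steps. We use transportation inequalities to reroute it around all of them. The endpoints of the new path form an atypical pair, about whose expansion nothing is promised. We therefore join two rerouted paths into a "fork" whose tips are far apart. Non-contraction of the tips transfers the drop in potential to typical pairs, and the argument can be repeated at the next scale.

## 2. PRELIMINARIES

**One-sided mappings.** We write $\|\cdot\|$ for the $l_1$ norm. A mapping $f$ *contracts* a pair $x,y$ if $\|f(x)-f(y)\|<\|x-y\|$. It *expands* the pair if $\|f(x)-f(y)\|>(1+\epsilon)\|x-y\|$.

Let $k_{\epsilon,\eta}(N)$ be the least $k$ such that every subset of $l_1$ with at most $N$ points has a random mapping into $l_1^k$ that never contracts a pair and expands each pair with probability at most $\eta$.

**Cauchy matrices.** The following variant of Indyk's theorem uses his truncation argument. We include it only for comparison.

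CLAIM 1. *Fix $\alpha>1+1/\epsilon$. For large $t$ and $k=\lceil t^\alpha\rceil$, a multiple of a $k\times n$ Cauchy matrix contracts each pair with probability at most $e^{-t}$, and expands it with probability $o(1)$. Consequently $k_{\epsilon,\eta}(N)\le(\log N)^{1+1/\epsilon+o(1)}$.*

PROOF. By 1-stability, the image of a unit vector has norm $Y=\sum_{j\le k}|Y_j|$, with independent Cauchy variables $Y_j$. For $B\ge1$, the variable $\min(|Y_j|,B)$ has mean between $\frac2\pi\ln B$ and $\frac2\pi\ln B+O(1)$, and second moment at most $4B/\pi$.

Take $B=k/t$. The lower tail bound of [Maurer 2003] gives
$$\Pr\big[Y<\tfrac2\pi k\ln(k/t)-2k\big]\le\exp\Big(-\frac{(2k)^2}{2k\cdot4B/\pi}\Big)\le e^{-t}.$$
Now take $B=k\ln k$. The union bound and Chebyshev's inequality give $Y\le(1+o(1))\frac2\pi k\ln k$ with probability $1-o(1)$. The ratio of the two thresholds tends to $\alpha/(\alpha-1)<1+\epsilon$.

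For $N$ points, set $t=3\ln N$ and condition on the absence of contractions. □

**Product spaces.** All products below are finite and carry the uniform measure. The first fact is Marton's transportation inequality, applied once to each set.

FACT 1 [MARTON 1986]. *Let $A,A'$ be subsets of density $p>0$ in a product of $d$ sets. The uniform distributions on $A$ and $A'$ have a coupling under which the expected number of differing components is at most $\sqrt{2d\ln(1/p)}$.*

FACT 2 [MOSSEL ET AL. 2013, COROLLARY 1.9 AND THEOREM 1.14]. *Let $A,A'$ be subsets of density at least $p$ in a product space. Let $I$ be uniform, and obtain $I'$ by resampling each component of $I$ independently with probability $\theta$. Then $\Pr[I\in A,\ I'\in A']\ge p^{4/\theta}$.*

**Parameters and notation.** Put $D=1+\epsilon$, and let $r$ be the largest integer with $r\eta<1$. Then $r\ge1$ and $1/r\le2\eta$. Fix an integer $g\ge20$ and put $\theta=1/g$. For an even integer $T$, put
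$$h=3g^3T,\qquad \Lambda=\frac{\theta^2T}{D(D+1)}.$$
The ratio $\Lambda/h$ does not depend on $T$, so we can fix $T$ with $\ln\Lambda-1\ge(1-\theta)\ln h$.

All of these are constants. The growing parameter is an integer $d$, and we put $s=d/\ln^2d$. Asymptotic notation may depend on the constants, but never on the mapping.

The lower bounds to be proved lie between $d$ and $d^{r+2}$. After padding with zero coordinates if necessary, we may therefore assume $s\le k\le d^{r+2}$. Put $K=\ln(k/s)$.

## 3. A POTENTIAL FUNCTION ON $l_1^k$

This section contains the part of the argument that is common to both theorems.

**The potential.** Let $\phi$ be the even convex $C^1$ function with $\phi(0)=0$ whose second derivative is $1/|z|$ for $1/k<|z|<1/s$ and zero elsewhere. Thus $0\le\phi'\le K$ on $[0,\infty)$. For $v\in\mathbb R^k$ let $\Phi(v)=\sum_i\phi(v_i)$. The function $\Phi$ is even and convex, and $0\le\Phi(v)\le K\|v\|$.

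Given $u,v\in\mathbb R^k$, call a coordinate $i$ of $u$

—*heavy* if $|u_i|>1/s$;

—*sharp* if $\Lambda(|v_i|+1/k)<|u_i|\le1/s$;

—*diffuse* otherwise.

Let $S(u,v)$ be the sum of $|u_i|$ over the sharp coordinates. The pair $(u,v)$ is *flat* if $\|u\|,\|v\|\le D$ and $S(u,v)<1-11\theta$.

CLAIM 2. *If $v$ is the average of $u^0,\dots,u^{h-1}$, then*
$$\frac1h\sum_q\Phi(u^q)-\Phi(v)\ge\frac{\ln\Lambda-1}h\sum_qS(u^q,v).$$

PROOF. For scalars $u,v$ we have
$$\phi(u)-\phi(v)-\phi'(v)(u-v)=\int_v^u(u-z)\phi''(z)\,dz\ge0.$$
Consider a sharp coordinate, where by symmetry $u>0$. The interval $[u/\Lambda,u]$ lies in both $[v,u]$ and $[1/k,1/s]$, so the integral is at least $u(\ln\Lambda-1)$. Sum over the coordinates and average over $q$. The linear terms cancel. □

CLAIM 3. *If $\|v\|,\|v'\|\le D$ and $w=(v-v')/2$, then*
$$\tfrac12\big(\Phi(v)+\Phi(v')\big)\le\Phi(w)+K(D-\|w\|)+D.$$

PROOF. For $z\ge0$ we have $\phi'(2z)\le\phi'(z)+\ln2$, and hence $\phi(2z)\le2\phi(z)+2z$. Put $b_i=(|v_i|+|v_i'|)/2\ge|w_i|$. Since $\phi$ is superadditive on $[0,\infty)$,
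$$\tfrac12\big(\phi(v_i)+\phi(v'_i)\big)\le\tfrac12\phi(2b_i)\le\phi(b_i)+b_i\le\phi(w_i)+K(b_i-|w_i|)+b_i.$$
Sum over $i$ and use $\sum_ib_i\le D$. □

**Flat pairs are rare.** If a reversible walk moves at nearly full speed, then almost no step can be flat. The variance estimate below is the standard proof that the line has Markov type 2 [Ball 1992], applied to an antisymmetric function on edges.

LEMMA 1. *Let $H$ be a finite bipartite multigraph, let $F$ map its vertices to $\mathbb R^k$, and let $v\in\mathbb R^k$. For an edge $e$ with left end $x$ and right end $y$, put $u(e)=F(y)-F(x)$. Let $Y_0,\dots,Y_T$ be the stationary random walk on $H$, and put*
$$\beta=\Pr\big[\|F(Y_T)-F(Y_0)\|<(1-8\theta)T\big].$$
*Then $(u(e),v)$ is flat for at most an $e^{o(d)}\beta^{1/T}$ fraction of the edges.*

PROOF. Assume that some edge is flat, so $\|v\|\le D$. For a flat edge, $u(e)$ has at most $Ds$ heavy coordinates. Round their values to multiples of $\theta/(Ds)$, which changes the heavy part by at most $\theta$ in norm. There are at most $(O(ks))^{Ds}=e^{o(d)}$ possible results. It therefore suffices to show that a class of flat edges with the same result has density $p\le4(\beta/\theta)^{1/T}$.

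Suppose that $p$ is larger. Starting from the edges of this class, repeatedly delete a vertex whose degree is less than $p/4$ times its degree in $H$. At most a $p/2$ fraction of the edges of $H$ is lost, so the remaining graph $H'$ has density at least $p/2$. A sequence of $T$ edges is at most $(4/p)^T$ times as likely under the stationary walk on $H'$ as under the walk on $H$. Since $(4/p)^T\beta<\theta$, the walk on $H'$ satisfies
$$E\|F(Y_T)-F(Y_0)\|\ge(1-\theta)(1-8\theta)T>(1-9\theta)T.\tag{1}$$

On the other hand, $F(Y_T)-F(Y_0)=\sum_{t=1}^T\sigma_tu(e_t)$, where the signs $\sigma_t$ alternate. Split each $u(e_t)$ into its three parts. The heavy parts are within $\theta$ of a common vector and $T$ is even, so they contribute norm at most $\theta T$. The sharp parts contribute at most $(1-11\theta)T$.

Let $\xi(e)$ be the diffuse part. Fix $i$, and put $\zeta_t=\sigma_t\xi_i(e_t)$ and $\psi(y)=E[\zeta_1\mid Y_0=y]$. Let $P$ be the transition operator of the walk on $H'$. Reversing a step changes the sign of $\zeta_t$. Hence, for $t<t'$,
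$$E[\zeta_t\zeta_{t'}]=-\langle\psi,P^{t'-t-1}\psi\rangle,$$
where the inner product is taken with respect to the stationary measure. The operator $P$ is self-adjoint with spectrum in $[-1,1]$, so every sum $I+P+\dots+P^j$ is positive semidefinite. Thus the cross terms have nonpositive sum, and
$$E\Big(\sum_t\zeta_t\Big)^2\le T\,E\zeta_1^2\le T\Lambda(|v_i|+1/k)\,E|\xi_i(e_1)|.$$
By Cauchy–Schwarz, the diffuse parts contribute expected norm at most $\sqrt{T\Lambda(D+1)D}=\theta T$. The three contributions add up to at most $(1-9\theta)T$, which contradicts (1). □

**Regular paths.** Fix a mapping $f:X\to l_1^k$, and write $\Delta_m(x,y)=(f(y)-f(x))/m$. A pair $(x,y)$ is *$(m,a)$-good* if
$$\|\Delta_m(x,y)\|\le D\quad\text{and}\quad\Phi(\Delta_m(x,y))\le a.$$
This relation is symmetric.

Call $q\in\{0,\dots,h-1\}$ *inner* if $gT<q<h-1-gT$. At least $(1-\theta)h$ values are inner.

Let $R$ be a power of $h$. A sequence $z_0,\dots,z_R$ in $X$ is *regular at scale $m$* if none of the pairs
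$$\Big(\Delta_{bm}(z_{t+qb},z_{t+(q+1)b}),\ \Delta_{hbm}(z_t,z_{t+hb})\Big)\tag{2}$$
is flat. Here $b\in\{1,h,\dots,R/h\}$, the index $t\in[0,R)$ is a multiple of $hb$, and $q$ is inner. Put $\Gamma=(1-13\theta)\ln R$.

LEMMA 2. *If $z_0,\dots,z_R$ is regular at scale $m$ and all consecutive pairs are $(m,a)$-good, then $\Phi(\Delta_{Rm}(z_0,z_R))\le a-\Gamma$.*

PROOF. All vectors in (2) are averages of vectors of norm at most $D$. Since the pairs are not flat, each has $S\ge1-11\theta$. By Claim 2, passing from intervals of $b$ steps to intervals of $hb$ steps lowers the average potential by at least
$$(1-\theta)(1-11\theta)(\ln\Lambda-1)\ge(1-13\theta)\ln h.$$
This happens $\log_hR$ times. □

**Forks.** Let $\omega(t)$ be a random sequence of points of $X$, and fix scales $m_i=m_0R^i$ for $0\le i\le r$. The *fork property* is the following statement, required for every constant $\kappa>0$ and all large $d$.

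Let $i<r$, $m=m_i$, $m'=m_{i+1}$ and $a\in\mathbb R$. Let $\mathcal V$ be an event of probability at least $\kappa$ on which $(\omega(0),\omega(m))$ is $(m,a)$-good. Then there are $\omega,\omega'\in\mathcal V$ and $z\in X$ such that, with $y=\omega(0)$ and $y'=\omega'(0)$:

(F1) $\omega(m')=\omega'(m')$;

(F2) $\|f(y)-f(y')\|\ge2(1-2\theta)m'$;

(F3) $\Phi(\Delta_{m'}(y,z))\le a-\Gamma$ and $\Phi(\Delta_{m'}(y',z))\le a-\Gamma$.

Let $\mathcal G$ be the event that $\|\Delta_{m_i}(\omega(0),\omega(m_i))\|\le D$ for all $i<r$.

LEMMA 3. *If the fork property holds and $\Pr[\mathcal G]\ge(1-r\eta)/2$, then for large $d$*
$$\ln k\ge\ln s+\frac{(1-13\theta)\ln R-D}{\epsilon+2\theta+1/r}.$$

PROOF. Put $\kappa=(1-r\eta)/(2r)$ and
$$a_i=DK+i\big((\epsilon+2\theta)K+D-\Gamma\big).$$
Let $\mathcal E_i$ be the part of $\mathcal G$ on which $(\omega(0),\omega(m_i))$ is $(m_i,a_i)$-good. Then $\mathcal E_0=\mathcal G$.

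We claim that $\Pr[\mathcal E_i\setminus\mathcal E_{i+1}]<\kappa$ for $i<r-1$. If not, apply the fork property to this event with $a=a_i$. Let $x$ be the common point in (F1), and put $v=\Delta_{m'}(y,x)$ and $v'=\Delta_{m'}(y',x)$. Both vectors have norm at most $D$ and potential greater than $a_{i+1}$. Now
$$w=\tfrac12(v-v')=\tfrac12\big(\Delta_{m'}(y,z)-\Delta_{m'}(y',z)\big).$$
By (F2), $\|w\|\ge1-2\theta$. By (F3) and convexity, $\Phi(w)\le a_i-\Gamma$. Claim 3 gives $\frac12(\Phi(v)+\Phi(v'))\le a_{i+1}$, a contradiction.

It follows that $\Pr[\mathcal E_{r-1}]\ge\kappa$. Apply the fork property once more, to $\mathcal E_{r-1}$. Since $\Phi\ge0$, condition (F3) gives $a_{r-1}\ge\Gamma$. Therefore
$$\big(1+r(\epsilon+2\theta)\big)K+rD\ge r\Gamma,$$
which is the stated bound. □

## 4. LOWER BOUND FOR FINITE POINT SETS

We construct the point set and then verify the fork property in three steps. Let $R$ be the largest power of $h$ not exceeding $\sqrt d/\ln^3d$, and let $m_0=g$. Put $M=hR^r=h^L$. Then $L=O(\ln d)$ and $M\ge2m_r$.

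**The point set.** Take the complete $h$-ary tree of height $L$. Ordering the children of every node produces a depth-first order $\lambda_0,\dots,\lambda_{M-1}$ of the leaves. Define $\gamma:\mathbb Z\to\{0,1\}^M$ by letting $\gamma(0)=0$ and letting the step from $t$ to $t+1$ flip the bit $\lambda_{t\bmod M}$. The curve $\gamma$ has period $2M$, and $\|\gamma(t)-\gamma(t')\|=|t-t'|$ whenever $|t-t'|\le M$.

Let $X_0$ be the union of these curves over all orderings. For $0\le t<M$, the point $\gamma(t)$ is determined by $\lambda_t$ and by the set of completed children at each of its ancestors. The point $\gamma(t+M)$ is its complement. Hence $|X_0|\le2M2^{hL}=d^{O(1)}$.

Our space is
$$X=X_0^d,\qquad\rho(x,y)=\frac1d\sum_{c=1}^d\|x_c-y_c\|.$$
It is isometric to a subset of $l_1$, and $\ln|X|=O(d\ln d)$.

In each of the $d$ components, independently choose a uniform ordering, a uniform $t_0\in\mathbb Z_{2M}$, and a uniform sign $\sigma$. Let that component of $\omega(t)$ be $\gamma(t_0+\sigma t)$. We denote the resulting product sample space by $\mathcal C$. Time shifts and time reversal act on $\mathcal C$ by bijections. Also, $\rho(\omega(t),\omega(t'))=|t-t'|$ for $|t-t'|\le M$.

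Two points of $X$ are *near* if they differ in at most $s$ components. An *edit* overwrites a fixed set of at most $s$ components by fixed values. There are at most $(1+d|X_0|)^s=e^{o(d)}$ edits.

In the next three lemmas, $f:X\to l_1^k$ is any fixed mapping that contracts no pair.

**Paths near a geodesic.**

LEMMA 4. *With probability $1-o(1)$ over $\omega$, the following holds for every $i<r$. Every sequence $z_0,\dots,z_R$ with $z_t$ near $\omega(tm_i)$ for all $t$ is regular at scale $m_i$.*

PROOF. Fix $\ell=gh^j$ with $h\ell\le m_r$, an inner $q$, and edits $\pi_0,\dots,\pi_3$. Put
$$u=\Delta_\ell\big(\pi_1\omega(q\ell),\pi_2\omega(q\ell+\ell)\big),\qquad v=\Delta_{h\ell}\big(\pi_0\omega(0),\pi_3\omega(h\ell)\big).$$
We show that $(u,v)$ is flat with probability $e^{-\Omega(d)}$. The lemma then follows from stationarity and a union bound over the edits and the $d^{O(1)}$ pairs in (2).

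*One component.* A *block* is the set of leaves below a node of height $j$. In *slot* number $b$, meaning the interval $[bh^j,(b+1)h^j]$, the curve $\gamma$ flips one block.

The times $[q\ell,q\ell+\ell]$ of $\omega$ correspond to an interval $[t_1,t_1+\ell]$ of $\gamma$. Put $b=\lfloor t_1/h^j\rfloor$ and $W=g^2T$. The *window* consists of the $2W+g+1$ slots $b-W,\dots,b+g+W$. Since $q$ is inner, the window lies inside the interval of $\gamma$ that corresponds to $[0,h\ell]$.

Call the component *free* if all slot numbers in the window have the same quotient on division by $h$. This depends only on $(t_0,\sigma)$, and fails with probability at most $3W/h=\theta$. By Hoeffding's inequality, at least $(1-2\theta)d$ components are free, except with probability $e^{-\Omega(d)}$. Assume this from now on.

In a free component, the blocks of the window are siblings. Condition on everything except the arrangement of these siblings within the window, in each free component. The arrangements are then independent and uniform. An arrangement affects $\gamma$ only in the interior of the window and of its translates by multiples of $M$. Therefore $v$ is fixed.

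The point $\gamma(t_1)$ is determined by the set of blocks in the first $W+1$ slots of the window, together with the last of these blocks. The point $\gamma(t_1+\ell)$ is determined by the set of blocks in the first $W+g$ slots, together with the next block. Form a bipartite multigraph with these two kinds of data as vertices and with the arrangements as edges.

A step of the random walk on this graph adds $g-1$ uniformly random blocks to the current set, or removes $g-1$ of them. Draw these blocks one at a time. Every draw has at least $W$ candidates, so during $T$ steps each draw repeats an earlier one with probability at most $Tg/W=\theta$. The expected size of the symmetric difference between the initial and final sets is thus at least $(1-2\theta)T(g-1)$.

At each end of the walk, at most one block is partly flipped. Hence the corresponding points of $X_0$ have expected distance at least
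$$\big((1-2\theta)T(g-1)-2\big)h^j\ge(1-4\theta)T\ell.$$
Their distance is always at most $T\ell$.

*All components.* Let $H$ be the multigraph whose edges are the tuples of arrangements in the free components. The left end of an edge is the tuple of data determining $\omega(q\ell)$, and the right end is the tuple determining $\omega(q\ell+\ell)$. Define $F=f(\pi_1\omega(q\ell))/\ell$ on the left and $F=f(\pi_2\omega(q\ell+\ell))/\ell$ on the right.

Given its starting side, the walk on $H$ consists of independent walks in the free components. Its two ends lie on the same side, so they receive the same edit. The expected $\rho$-distance of the two edited points is at least
$$(1-2\theta-s/d)(1-4\theta)T\ell\ge(1-7\theta)T\ell.$$
By Hoeffding's inequality, the distance is at least $(1-8\theta)T\ell$ except with probability $e^{-2\theta^2d}$. Since $f$ contracts no pair, Lemma 1 applies with $\beta\le e^{-2\theta^2d}$. The fraction of flat edges is therefore $e^{-\Omega(d)}$. □

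**Rerouting.** The next lemma turns one good step into $R$ consecutive good steps.

LEMMA 5. *Let $G$ be a symmetric relation on $X$, and let $m\ge1$. Outside an event of probability at most $R\sqrt d/s=o(1)$, the following holds. If $(\omega(0),\omega(m))\in G$, then there is a sequence $z_0=\omega(0),z_1,\dots,z_R$ whose consecutive pairs lie in $G$, with $z_t$ near $\omega(tm)$ for all $t$.*

PROOF. Let $\mathcal E=\{\omega:(\omega(0),\omega(m))\in G\}$, which we may assume nonempty. Let $\tau$ be the shift $(\tau\omega)(t)=\omega(t+m)$. For $x\in X$, the set $\mathcal C_x=\{\omega:\omega(0)=x\}$ is a product of $d$ sets. Since $G$ is symmetric, time reversal maps $\tau\mathcal E\cap\mathcal C_x$ onto $\mathcal E\cap\mathcal C_x$. These two sets therefore have the same density $p_x$ in $\mathcal C_x$. Couple their uniform distributions by Fact 1.

Let $\omega^0$ be uniform in $\mathcal E$. Given $\omega^t$, put $x=\omega^t(m)$, and obtain $\omega^{t+1}$ from $\tau\omega^t$ using the coupling at $x$. By induction, every $\omega^t$ is uniform in $\mathcal E$. Since $p\sqrt{2\ln(1/p)}\le1$, the expected number of components changed by one use of the coupling is at most
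$$\sum_{x:\,p_x>0}\frac{p_x|\mathcal C_x|}{|\mathcal E|}\sqrt{2d\ln(1/p_x)}\le\frac{\sqrt d}{\Pr[\mathcal E]}.$$

Put $z_t=\omega^t(0)$. Then $z_{t+1}=\omega^t(m)$, so consecutive pairs lie in $G$. In every component that is never changed, $z_t$ agrees with $\omega^0(tm)$. By Markov's inequality, more than $s$ components are changed during the $R$ steps with probability at most $R\sqrt d/(s\Pr[\mathcal E])$. This bounds the fraction of $\mathcal E$ for which no suitable sequence exists. □

**Joining two paths.**

LEMMA 6. *The fork property holds.*

PROOF. Let $G$ be the relation of being $(m,a)$-good. Remove from $\mathcal V$ the exceptional events of Lemmas 4 and 5. What remains has probability at least $\kappa/2$. By Lemma 2, each remaining $\omega$ has a point $z(\omega)$, near $\omega(m')$, with
$$\Phi\big(\Delta_{m'}(\omega(0),z(\omega))\big)\le a-\Gamma.$$

Choose $x$ such that the remaining outcomes have density at least $\kappa/2$ in the product set $\{\omega:\omega(m')=x\}$. Only $e^{o(d)}$ points are near $x$. Hence a set $A$ of these outcomes, of density $e^{-o(d)}$, has a common value $z(\omega)=z$. Any two members of $A$ satisfy (F1) and (F3).

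The reflection $t\mapsto2m'-t$ preserves this product set and carries $A$ to a set of the same density. By Fact 1, there are $\omega,\omega'\in A$ such that $\omega$ and the reflection of $\omega'$ differ in $o(d)$ components. Thus $\omega'(0)$ agrees with $\omega(2m')$ in all but $o(d)$ components. Since $2m'\le M$, we get $\rho(\omega(0),\omega'(0))\ge(2-o(1))m'$. Condition (F2) follows because $f$ contracts no pair. □

THEOREM 1. *Fix $\epsilon>0$ and $\eta\in(0,1)$, and let $r$ be the largest integer with $r\eta<1$. As $N\to\infty$,*
$$(\log N)^{1+\frac1{2(\epsilon+1/r)}-o(1)}\le k_{\epsilon,\eta}(N)\le(\log N)^{1+\frac1\epsilon+o(1)}.$$
*The exponent on the left is at least $1+1/(2\epsilon+4\eta)-o(1)$.*

PROOF. The upper bound is Claim 1. For the lower bound, choose $d=\Theta(\ln N/\ln\ln N)$ with $|X|\le N$. Consider a random mapping of $X$ into $l_1^k$ that never contracts a pair and expands each pair with probability at most $\eta$.

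Over both the mapping and $\omega$, the event $\mathcal G$ has probability at least $1-r\eta$. Fix a mapping $f$ for which $\Pr_\omega[\mathcal G]\ge1-r\eta$. By Lemmas 6 and 3,
$$\frac{\ln k}{\ln d}\ge1+\frac{1-13\theta}{2(\epsilon+2\theta+1/r)}-o(1).$$
Finally, $\ln d=(1-o(1))\ln\ln N$, and the constant $\theta$ can be taken arbitrarily small. □

## 5. LOWER BOUND FOR OBLIVIOUS MAPPINGS

Now the domain may be very large, so a random walk is itself a geodesic. This lets us take $R$ close to $d$ instead of $\sqrt d$. In return, non-contraction is available only up to a small probability of failure.

Let $d=\lfloor\ln(1/\delta)\rfloor$ and $X=\{0,1\}^n$, where $n\ge\delta^{-2}$. Let $m_0=d$, and let $R$ be the largest power of $h$ not exceeding $d/\ln d$. The curve $\omega$ starts at a uniform point, and each step flips an independent uniform bit. Note that $2m_r$ independent bit indices are distinct except with probability $e^{-d}$.

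**Fixing the mapping.** Suppose a random mapping of $X$ into $l_1^k$ contracts each pair with probability at most $\delta$ and expands it with probability at most $\eta$. Consider the sum, over $j\le2m_r$, of the fraction of pairs at distance $j$ that are contracted. Its expectation is at most $2m_r\delta$, so it is at most $e^{-d/2}$ with probability $1-o(1)$.

As before, $\mathcal G$ has overall probability at least $1-r\eta$. We can therefore fix $f$ with $\Pr_\omega[\mathcal G]\ge(1-r\eta)/2$ and with the following property.

(∗) If a random pair has distance at most $2m_r$, and its law is invariant under the isometries of the cube, then $f$ contracts it with probability at most $e^{-d/2}$.

LEMMA 7. *For each $i<r$, the sequence $\omega(0),\omega(m_i),\dots,\omega(Rm_i)$ is regular at scale $m_i$, except with probability $e^{-\Omega(d)}$.*

PROOF. By stationarity and a union bound, it suffices to consider one pair
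$$\Big(\Delta_\ell\big(\omega(q\ell),\omega(q\ell+\ell)\big),\ \Delta_{h\ell}\big(\omega(0),\omega(h\ell)\big)\Big),$$
where $d\le\ell\le m_r/h$ and $q$ is inner.

Condition on the first $h\ell$ flipped bits being distinct, and on the endpoints $\omega(0)$ and $\omega(h\ell)$. Then $(\omega(q\ell),\omega(q\ell+\ell))$ is a uniform edge of the inclusion graph between the $q\ell$-subsets and the $(q+1)\ell$-subsets of these $h\ell$ bits. Apply Lemma 1 to this graph, with $F=f/\ell$.

The walk on the graph flips $T\ell$ bits. Each is drawn from at least $gT\ell$ candidates, so it repeats an earlier bit with conditional probability at most $\theta$. By Azuma's inequality, $\|Y_T-Y_0\|\ge(1-4\theta)T\ell$ except with probability $e^{-\Omega(d)}$.

After averaging over the endpoints, the law of $(Y_0,Y_T)$ is invariant. So (∗) gives $E\beta\le e^{-\Omega(d)}$. By Jensen's inequality, the probability of a flat pair is at most $e^{o(d)}(E\beta)^{1/T}=e^{-\Omega(d)}$. □

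LEMMA 8. *The fork property holds.*

PROOF. Starting from $X$, repeatedly delete a point from which an $m$-step walk has probability less than $\kappa/4$ of forming an $(m,a)$-good pair with an undeleted point. Let $U$ be the set that remains. Charge every lost good pair to its endpoint that was deleted first. The law of $(\omega(0),\omega(m))$ is symmetric, so the lost pairs have total probability at most $\kappa/2$.

It follows that at least a $\kappa/4$ fraction of all $y\in X$ satisfy both $y\in U$ and $\Pr[\mathcal V\mid\omega(0)=y]\ge\kappa/4$.

For $I\in[n]^{m'}$, let $y\oplus I$ be the result of flipping the bits listed in $I$. Let $A_y$ be the set of $I$ that occur as the first $m'$ steps of a member of $\mathcal V$ starting at $y$. Let
$$A'_y=\{I:\Phi(\Delta_{m'}(y,y\oplus I))\le a-\Gamma\}.$$

From any $y\in U$, the first $R$ consecutive $m$-step pairs are all good with probability at least $(\kappa/4)^R=e^{-o(d)}$. By Lemma 7 and Markov's inequality, for all but an $o(1)$ fraction of the $y$, the conditional probability of irregularity is $e^{-\Omega(d)}$. Lemma 2 now shows that, for at least a $\kappa/5$ fraction of the $y$, both $A_y$ and $A'_y$ have density $e^{-o(d)}$.

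Choose $y$ and $I$ uniformly. Put each position into a set $Z$ independently with probability $\theta$, and obtain $I'$ by resampling $I$ on $Z$. Call the outcome a *success* if $I\in A_y$ and $I'\in A'_y$. By Fact 2, success has probability $e^{-o(d)}$.

Condition on $x=y\oplus I$, on $Z$, and on the entries of $I$ and $I'$ in $Z$. This fixes $z=y\oplus I'$. The common entries outside $Z$ remain independent and uniform, and they determine $y$.

Draw these entries twice, independently, and call the resulting starting points $y$ and $y'$. By Cauchy–Schwarz, both draws succeed with overall probability $e^{-o(d)}$. In that case we have members of $\mathcal V$ that lead from $y$ and $y'$ to $x$, and (F1) and (F3) hold.

Except with probability $e^{-\Omega(d)}$, we have $|Z|\le2\theta m'$ and all entries in the two draws are distinct. Then $\|y-y'\|\ge2(1-2\theta)m'$. The law of $(y,y')$ is invariant, so by (∗) condition (F2) fails with probability $e^{-\Omega(d)}$. Hence some outcome satisfies all three conditions. □

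We have $\ln R=(1-o(1))\ln d$. Applying Lemma 3 and letting $\theta$ tend to $0$, we obtain the second result.

THEOREM 2. *Fix $\epsilon>0$ and $\eta\in(0,1)$, and let $r$ be the largest integer with $r\eta<1$. Let $n\ge\delta^{-2}$. Suppose a random mapping $f:\{0,1\}^n\to l_1^k$ contracts each pair with probability at most $\delta$ and expands each pair with probability at most $\eta$. Then, as $\delta\to0$,*
$$k\ge\log(1/\delta)^{1+\frac1{\epsilon+1/r}-o(1)}\ge\log(1/\delta)^{1+\frac1{\epsilon+2\eta}-o(1)}.$$

As $\eta\to0$, the exponent tends to the value $1+1/\epsilon$ attained in Claim 1.

## 6. DISCUSSION AND OPEN PROBLEMS

### 6.1 Deterministic mappings

The proof of Theorem 1 uses the randomness of the mapping only to select a single $f$. For $r=1$, the construction does not depend on $\eta$, and the proof gives the following statement.

Fix $D>1$ and $\alpha<1+1/(2D)$. There are sets of at most $N$ points in $l_1$, each with a distribution on pairs at one common distance, such that every non-contracting mapping into $l_1^k$ with $k\le(\log N)^\alpha$ stretches a $1-o(1)$ fraction of these pairs by more than $D$.

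### 6.2 Open problems

As $\eta\to0$, the exponent for finite sets lies between $1+1/(2\epsilon)$ and $1+1/\epsilon$. The gap comes from Lemma 5, which reroutes only about $\sqrt d$ steps. The same square root governs the foams of [Kindler et al. 2008], which suggests that closing the gap needs more than a better version of that lemma. If the lower value is correct, then knowing the points provably helps in $l_1$.

When $\eta$ is much larger than $\epsilon$, our bounds remain super-logarithmic but do not match Claim 1. This includes the success probability of about $\epsilon$ in Indyk's original statement, and we make no claim that Cauchy matrices are optimal there. Finally, $\Phi$ depends on the coordinates of $l_1^k$, so our arguments say nothing about other target norms.

## REFERENCES

ANDONI, A., CHARIKAR, M., NEIMAN, O., AND NGUYEN, H. L. 2011. Near linear lower bound for dimension reduction in $\ell_1$. *Proceedings of FOCS*.

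BALL, K. 1992. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis 2*, 137–172.

BRINKMAN, B. AND CHARIKAR, M. 2005. On the impossibility of dimension reduction in $\ell_1$. *Journal of the ACM 52*, 766–788.

EMIRIS, I. Z., MARGONIS, V., AND PSARROS, I. 2019. Near-neighbor preserving dimension reduction for doubling subsets of $\ell_1$. arXiv:1902.08815.

FENG, Y. AND WOODRUFF, D. P. 2026. Fast approximate $\ell_p$ Chamfer distance via lopsided embeddings and structured JL. arXiv:2611.11151.

INDYK, P. 2006. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM 53*, 307–323.

JOHNSON, W. B. AND LINDENSTRAUSS, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics 26*, 189–206.

KINDLER, G., O'DONNELL, R., RAO, A., AND WIGDERSON, A. 2008. Spherical cubes and rounding in high dimensions. *Proceedings of FOCS*.

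LARSEN, K. G. AND NELSON, J. 2017. Optimality of the Johnson–Lindenstrauss lemma. *Proceedings of FOCS*.

LEE, J. R., MENDEL, M., AND NAOR, A. 2005. Metric structures in $L_1$: dimension, snowflakes, and average distortion. *European Journal of Combinatorics 26*. arXiv:math/0407278.

LEE, J. R. AND NAOR, A. 2004. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. *Geometric and Functional Analysis 14*, 745–747.

LI, Y., WOODRUFF, D. P., AND YASUDA, T. 2021. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. arXiv:2104.12946.

MARTON, K. 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory 32*, 445–446.

MAURER, A. 2003. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics 4*, Art. 15.

MOSSEL, E., OLESZKIEWICZ, K., AND SEN, A. 2013. On reverse hypercontractivity. *Geometric and Functional Analysis 23*. arXiv:1108.1210.

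REGEV, O. 2013. Entropy-based bounds on dimension reduction in $L_1$. *Israel Journal of Mathematics 195*. arXiv:1108.1283.

WANG, R. AND WOODRUFF, D. P. 2019. Tight bounds for $\ell_p$ oblivious subspace embeddings. *Proceedings of SODA*.
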